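# On the singular values of locally positive Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real positive semidefinite $n\times n$ Hankel matrix has $\epsilon$-rank $\mathcal O(\log n\log(1/\epsilon))$. We ask how much positivity this requires, and assume only that the contiguous $k\times k$ diagonal blocks are positive semidefinite. For $k\ge3$ we show that such a real Hankel matrix $H$ lies within $C\rho^{-k}\|H\|_2$ of a positive semidefinite Hankel matrix, where $C$ and $\rho>1$ do not depend on $n$ or $k$. For every $n>k$ this is optimal apart from the constants. For even $k\ge4$ and $0<\epsilon\le1/2$, the $\epsilon$-rank of $H$ is at most an absolute constant times $(k-2)(\epsilon^{-1/(k-2)}-1)\log n$, and this order is attained for all sufficiently large $n$. Hence blocks of order $\log(1/\epsilon)$ are necessary and sufficient for both properties to hold uniformly in $n$.

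## 1. Introduction

Positivity has a strong effect on the spectrum of a Hankel matrix. The exchange matrix has all of its singular values equal to one, whereas Beckermann and Townsend [2, Sec. 5.2] proved that every real positive semidefinite $n\times n$ Hankel matrix $G$ satisfies
$$
\operatorname{rank}_\epsilon(G)\le 2\left\lceil \frac{2\log(8\lfloor n/2\rfloor/\pi)\log(16/\epsilon)}{\pi^2}\right\rceil+2,\qquad 0<\epsilon<1. \tag{1.1}
$$
Here $\operatorname{rank}_\epsilon(G)$ is the number of singular values that exceed $\epsilon\|G\|_2$. Their proof factors $G$ through a Krylov matrix, and so it uses the positivity of the whole matrix. In this paper, we determine how much of that hypothesis is needed.

Let $H=(h_{i+j})_{0\le i,j<n}$ be a real Hankel matrix and let $k\le n$. We say that $H$ is *$k$-locally positive* if the diagonal blocks
$$
(h_{2a+i+j})_{0\le i,j<k},\qquad 0\le a\le n-k,
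$$
are positive semidefinite. For other structures such a condition says very little. For example, take the symmetric $2k\times2k$ Toeplitz matrix with ones on the diagonal, $M$ on the $k$th off-diagonals, and zeros elsewhere. Its diagonal blocks are identity matrices, but half of its eigenvalues equal $1-M$.

Hankel matrices behave differently. We prove that for $k\ge3$ every $k$-locally positive $H$ has a positive semidefinite Hankel approximant $G$ with
$$
\|H-G\|_2\le C\rho^{-k}\|H\|_2, \tag{1.2}
$$
where $C$ and $\rho>1$ are absolute constants (see Theorem 3.1). In particular, $\lambda_{\min}(H)\ge-C\rho^{-k}\|H\|_2$, however large $n$ is.

Below the level $\rho^{-k}$, the singular values of $H$ need not decay geometrically. For even $k\ge4$ their worst-case behavior is described by
$$
\Phi_k(\epsilon)=(k-2)\left(\epsilon^{-1/(k-2)}-1\right). \tag{1.3}
$$
This function is comparable to $\log(1/\epsilon)$ when $\log(1/\epsilon)\le k$, and it grows like a power of $1/\epsilon$ afterwards. Table 1 summarizes our results.

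| Quantity | Assumptions | Upper bound | Worst case is at least | Ref. |
|---|---|---|---|---|
| Relative distance to the positive semidefinite Hankel matrices | $n>k\ge3$ | $C\rho^{-k}$ | $c\,800^{-k}$ | Sec. 3 |
| $\operatorname{rank}_\epsilon(H)$ | $k\ge4$ even, $\epsilon\le\frac12$ | $C\,\Phi_k(\epsilon)\log n$ | $c\,\Phi_k(\epsilon)\log n$ for $n\ge n_0(k,\epsilon)$ | Sec. 4 |

*Table 1. Bounds for $k$-locally positive $n\times n$ Hankel matrices. The constants $c,C>0$ and $\rho>1$ are absolute.*

We do not find the best $\rho$, and the value that our proof gives is very close to one. For odd $k\ge5$, the worst $\epsilon$-rank lies between those for $k+1$ and $k-1$, and we do not determine its exact exponent.

Positivity of Hankel blocks of a fixed order, at odd as well as even offsets, characterizes the higher hyponormality of weighted shifts [7] and is studied under the name $k$-positivity in [8]. Bodirsky, Kummer, and Thom [6, Sec. 4] show that the analogous classes of functions are distinct for every $k$. Those results are qualitative. For unstructured matrices, Blekherman, Dey, Molinaro, and Sun [4] assume that all $k\times k$ principal submatrices are positive semidefinite. They show that the relative Frobenius distance to the positive semidefinite cone can stay bounded away from zero even when $k$ is a small fixed fraction of $n$. On the dual side, Averkov and Scheiderer [1] write any polynomial that is nonnegative on $[0,\infty)$ and has at most $2k+1$ terms as a sum of terms $z^ap(z)^2$ with $\deg p\le k$. Corollary 3.5 is an approximate counterpart on the real line with no sparsity assumption. Kapralov, Musco, and Sheth [9] show that the low rank approximants of a positive semidefinite Hankel matrix can be taken to be Hankel. We know of no earlier bound of the form (1.2), and of no extension of (1.1) to locally positive matrices.

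The paper is organized as follows. In Section 2 we show that local positivity controls the high order differences of the entries. In Section 3 we prove (1.2) by approximating the entries by moments on each dyadic range of indices and then joining the resulting measures. In Section 4 we prove the upper and lower bounds on the $\epsilon$-rank.

## 2. Local positivity and finite differences

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write
$$
N=2n-2,\qquad d(t)=\min(t,N-t),
$$
and we associate with $H$ the linear functional $L(z^t)=h_t$, $0\le t\le N$. Thus $H$ is $k$-locally positive exactly when $L(z^{2a}p^2)\ge0$ for all real polynomials $p$ and integers $a\ge0$ with $\deg p<k$ and $a+\deg p<n$.

For a Laurent polynomial $F$, the norms $\|F\|_1$ and $\|F\|_2$ are those of its coefficient vector. For a measure $\nu$ we put $\nu(F)=\int F\,d\nu$.

We first relate the spectral norm to the size of the entries. For positive Hankel operators this relation is due to Widom [10].

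**Lemma 2.1.** *Let $H$ be a real Hankel matrix.*

*(a) If $H$ is $3$-locally positive, then $|h_t|\le6\|H\|_2/(1+d(t))$ for all $t$.*

*(b) If $|h_t|\le\eta/(1+d(t))$ for all $t$, then $\|H\|_2\le2\pi\eta$.*

*Proof.* (a) The sequence $j\mapsto h_{2j}$ is nonnegative, and it is convex because $L(z^{2j}(1-z^2)^2)\ge0$. Let $r=\lfloor d(2j)/4\rfloor$ and let $v$ be the indicator vector of $\{j+2i:|i|\le r\}$. By convexity,
$$
(2r+1)\|H\|_2\ge v^THv\ge(2r+1)^2h_{2j}.
$$
Hence $h_{2j}\le3\|H\|_2/(1+d(2j))$. For odd $t$, use $h_t^2\le h_{t-1}h_{t+1}$.

(b) The entries are dominated by those of $\eta$ times the sum of the Hilbert matrix and its reversal. Each of these two matrices has norm at most $\pi$. ∎

Bernstein showed that a function with nonnegative derivatives of even order is analytic (see [5]). We need a discrete version of his argument, of finite order, that works at $z=1$ and $z=-1$ simultaneously. Put
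$$
w=z^2,\qquad y=(z-1/z)^2=w-2+w^{-1},\qquad \beta_i(r)=\binom{r+i-1}{2i-1}\quad(i\ge1,\ r\ge0).
$$
We have $\beta_i(r)=0$ for $r<i$, and otherwise
$$
\beta_i(r)=\frac{r^{2i-1}}{(2i-1)!}\prod_{l=1}^{i-1}\left(1-\frac{l^2}{r^2}\right). \tag{2.1}
$$
For $m,r\ge1$, Everett's interpolation formula with remainder reads
$$
w^r=P_r+y^m\sum_{s=1}^r\beta_m(r-s)w^s,\qquad P_r=\sum_{i=1}^m\bigl(\beta_i(r)w-\beta_i(r-1)\bigr)y^{i-1}. \tag{2.2}
$$
To verify it, let $g=u/(1-u)^2$ and $W=wu/(1-wu)$. Then $g^i=\sum_r\beta_i(r)u^r$ and $W=(w-u)g+ygW$. Iterating the last identity $m$ times and comparing coefficients of $u^r$ gives (2.2).

Set $P_0=1$, and define $\Pi_{2j}=P_j$ and $\Pi_{2j+1}=zP_j$ for $j\ge0$. For negative indices put $\Pi_{-t}(z)=\Pi_t(1/z)$. Every $\Pi_t$ has its exponents in $[-2m-1,2m+1]$.

A linear functional $\Lambda$ on $\operatorname{span}\{z^t:|t|\le2R\}$ is called *$k$-locally positive* if $\Lambda(f^2)\ge0$ for every real $f$ whose exponents lie among $k$ consecutive integers in $[-R,R]$. We use two examples. The first is $\Lambda(F)=L(z^{2a}F)$, where $H$ is $k$-locally positive and $0\le2a\pm2R\le N$. The second is a finitely supported positive measure on $\mathbb R\setminus\{0\}$.

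**Lemma 2.2.** *Let $R>m\ge1$ be integers, let $\Lambda$ be $(2m+2)$-locally positive, and suppose that $\Lambda(w^R+w^{-R})\le M$. Then*
$$
2\sum_{i=0}^{m-1}\frac{(R-m)^{2i}}{(2i)!}\Lambda(y^i)+\sum_{s=1}^{R-m}\beta_m(R-s)\,\Lambda\bigl(y^m(w^s+w^{-s})\bigr)\le M, \tag{2.3}
$$
*and all terms on the left are nonnegative. Moreover, for every integer $1\le r\le R$,*
$$
|\Lambda(z^t-\Pi_t)|\le(r/R)^{2m-1}M,\qquad |t|\le2r. \tag{2.4}
$$

*Proof.* Add (2.2), with $r=R$, to its image under $w\mapsto1/w$. This gives
$$
w^R+w^{-R}=\sum_{i=1}^m\left[\beta_i(R)y^i+2\binom{R+i-2}{2i-2}y^{i-1}\right]+y^m\sum_{s=1}^{R-m}\beta_m(R-s)(w^s+w^{-s}).
$$
Each $y^iw^s=(z^s(z-1/z)^i)^2$ that occurs is a square on which $\Lambda$ is nonnegative. Since $\binom{R+i-1}{2i}\ge(R-m)^{2i}/(2i)!$ for $0\le i<m$, we obtain (2.3).

For (2.4) we may assume that $t\ge0$. Applying $\Lambda$ to the squares $y^mw^s(1\pm z)^2$ shows that
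$$
|\Lambda(zy^mw^s)|\le\tfrac12\Lambda\bigl(y^m(w^s+w^{s+1})\bigr). \tag{2.5}
$$
The function $\beta_m$ is nondecreasing. Hence, for either parity of $t$, (2.2) gives
$$
|\Lambda(z^t-\Pi_t)|\le\sum_{s=1}^{r-m}\beta_m(r-s)\Lambda(y^mw^s).
$$
By (2.1), $\beta_m(r-s)\le(r/R)^{2m-1}\beta_m(R-s)$. Now apply (2.3). ∎

## 3. The distance to the positive semidefinite Hankel matrices

The main result of this section is an entrywise form of (1.2).

**Theorem 3.1.** *There are absolute constants $C>0$ and $\rho>1$ with the following property. If $3\le k\le n$ and $H$ is a $k$-locally positive $n\times n$ Hankel matrix, then there is a real positive semidefinite Hankel matrix $G=(g_{i+j})$ such that*
$$
|h_t-g_t|\le\frac{C\rho^{-k}\|H\|_2}{1+d(t)}\quad(0\le t\le N),\qquad\qquad\|H-G\|_2\le C\rho^{-k}\|H\|_2 .
$$

### 3.1. Approximation by moments on one range of indices

We use a standard fact about the truncated moment problem. Fix a range of exponents with even endpoints. The moment sequences of finitely supported positive measures on $\mathbb R\setminus\{0\}$ form a convex cone, whose closure consists of the sequences with a positive semidefinite Hankel matrix. This follows by separation, because a nonnegative Laurent polynomial is a sum of squares. By convexity, the cone itself contains every sequence with a positive definite Hankel matrix.

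A measure obtained in this way matches only the entries of one block. The next lemma shows that, after a truncation, it nearly matches an arbitrarily long range of entries.

**Lemma 3.2.** *Let $m,r,R$ be positive integers such that $R':=R-m-2>m$ and $r\le\frac{50}{51}R'$. Let $\Lambda$ be $(2m+6)$-locally positive with $\Lambda(w^R+w^{-R})\le M$, where $M>0$. Then there is a finitely supported positive measure $\nu$ on $\mathbb R\setminus\{0\}$ such that*
$$
|\Lambda(z^t)-\nu(z^t)|\le Ce^{-m/60}M,\qquad|t|\le2r .
$$

*Proof.* By adding a tiny multiple of Lebesgue measure on $[1,2]$ to $\Lambda$ and doubling $M$, we may assume that the central block is positive definite. Choose a finitely supported positive measure $\mu$ on $\mathbb R\setminus\{0\}$ with $\mu(z^t)=\Lambda(z^t)$ for $|t|\le2m+2$.

Put $\xi=|z-1/z|$, $X=R'\xi$, and $\lambda=r/R'$. By (2.3), with $m+2$ in place of $m$,
$$
\sum_{i=0}^{m+1}\frac{\mu(X^{2i})}{(2i)!}\le\frac M2. \tag{3.1}
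$$
Using the Cauchy–Schwarz inequality for odd $i$, we get $\mu(X^i)\le i!\,M$ for $0\le i\le2m+2$.

Let $\nu$ be the restriction of $\mu$ to $\{X\le m\}$. Since $\Lambda(\Pi_t)=\mu(\Pi_t)$,
$$
\Lambda(z^t)-\nu(z^t)=\Lambda(z^t-\Pi_t)-\nu(z^t-\Pi_t)+\int_{X>m}\Pi_t\,d\mu. \tag{3.2}
$$

We have $|\log w|\le\xi$, so on $\{X\le m\}$,
$$
w^{R'}+w^{-R'}\le2\cosh X\le4\sum_{i=0}^{m+1}\frac{X^{2i}}{(2i)!}.
$$
Thus $\nu(w^{R'}+w^{-R'})\le2M$ by (3.1). We apply (2.4) to $\Lambda$ with $R$, and to $\nu$ with $R'$. The first two terms on the right of (3.2) are then at most $3\lambda^{2m-1}M$ in total.

For the third term, write the coefficient of $y^{i-1}$ in $P_j$ as $\beta_i(j)(w-1)+\binom{j+i-2}{2i-2}$. We have $|w-1|=|z|\xi$ and $|z|^{\pm1}\le1+\xi$. Therefore, for $|t|\le2r$,
$$
|\Pi_t|\le(1+\xi)^2\sum_{i=0}^{2m-1}\frac{(r\xi)^i}{i!}\le(2m+2)^2\sum_{i=0}^{2m+1}\frac{(\lambda X)^i}{i!}.
$$
For $i\le m$ we have $\int_{X>m}X^i\,d\mu\le m^{i-m}m!\,M$. These indices contribute at most
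$$
e^{\lambda m}m!\,m^{-m}M\le e\sqrt m\,e^{-(1-\lambda)m}M
$$
to the integral of the last sum. The indices $i>m$ contribute at most $(m+1)\lambda^mM$. Since $\lambda\le50/51$, the right side of (3.2) is at most $Cm^3e^{-m/51}M\le Ce^{-m/60}M$ in modulus. ∎

### 3.2. Joining the measures

Entries with index near $T$ are mainly influenced by the part of a measure at distance about $1/T$ from $\pm1$. We therefore join the measures from Lemma 3.2 with a polynomial partition of unity adapted to these distances. The errors then form geometric series over the scales, which is why no factor of $\log n$ appears.

*Proof of Theorem 3.1.* Assume that $\|H\|_2=1$, and let $q=\lfloor(k-1)/40000\rfloor$. We construct $G$ with
$$
|h_t-g_t|\le C2^{-q}/(1+d(t)). \tag{3.3}
$$
The theorem then follows from Lemma 2.1(b), with $\rho=2^{1/40000}$. If $q<2$, then $G=0$ will do by Lemma 2.1(a), so we assume that $q\ge2$.

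*The measures.* Put $T_\ell=2000\cdot2^\ell q$. Since $N\ge40T_0$, there is a $J\ge1$ with $20T_J\le N<40T_J$. Define
$$
I_0=[0,18T_0],\qquad I_\ell=[T_\ell,18T_\ell]\quad(0<\ell<J),\qquad I_J=[T_J,N-T_J],
$$
and let $T_\ell'$ be the right endpoint of $I_\ell$. We claim that there are finitely supported positive measures $\nu_\ell$ on $\mathbb R\setminus\{0\}$ with
$$
|h_t-\nu_\ell(z^t)|\le Ce^{-3q}/T_\ell,\qquad t\in I_\ell. \tag{3.4}
$$

For $\ell=0$ this holds because all the entries involved lie in the first $k\times k$ block.

For $\ell\ge1$, write $T=T_\ell$. Choose integers $a$ and $r$ with $2a+2r=T_\ell'$ and $2a-2r\in\{T-2,T\}$, so that $r\le10T$. Apply Lemma 3.2 to $F\mapsto L(z^{2a}F)$, with $m=180q$ and $R=r+T/4$. Its hypotheses hold because $R'\ge r+T/5$. Since $d(2a\pm2R)\ge T/2-2$, Lemma 2.1(a) allows us to take $M=C/T$. Multiplying the resulting measure by $z^{-2a}$ gives $\nu_\ell$, which proves the claim.

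From (3.4), Lemma 2.1(a), and $e^3>18$, we obtain
$$
\nu_\ell\bigl(z^{T_\ell}+z^{T'_\ell}\bigr)\le C/T_\ell,\qquad\qquad|L(F)-\nu_\ell(F)|\le C2^{-q}/T_\ell, \tag{3.5}
$$
where $F$ is any polynomial with exponents in $I_\ell$ and $\|F\|_1\le9^q$. For $\ell<J$, let $\tilde\nu_\ell$ be the corresponding measures for the reversed sequence $(h_{N-t})$, which is also $k$-locally positive.

*The partition of unity.* The binomial tail
$$
\vartheta(u)=\sum_{i=q}^{2q-1}\binom{2q-1}{i}u^i(1-u)^{2q-1-i}
$$
increases from $0$ to $1$ on $[0,1]$. Its exponents lie in $[q,2q]$, and $\|\vartheta\|_1\le9^q/3$. For $u\ge0$ it satisfies
$$
|1-\vartheta(u)|\le4^q|1-u|^q\max(1,u)^q.
$$
Put $\theta_0=1$ and $\theta_\ell(z)=\vartheta(z^{T_\ell/q})$ for $\ell\ge1$, noting that $T_\ell/q$ is even. Since $(1-u)u^x\le1/(ex)$ for $0\le u\le1$ and $x>0$, we have
$$
0\le(1-\theta_\ell(z))|z|^\tau\le\left(\frac{3T_\ell}{2\tau}\right)^q,\qquad|z|\le1,\ \tau>0. \tag{3.6}
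$$
The same inequality, with $1/u$ in place of $u$ and $x=3$, gives
$$
|1-\theta_\ell(z)|\le2^{-q}|z|^{5T_\ell},\qquad|z|\ge1. \tag{3.7}
$$
Let $\chi_\ell=\theta_\ell-\theta_{\ell+1}$. Then $0\le\chi_\ell\le1-\theta_{\ell+1}$ on $[-1,1]$. The exponents of $\chi_\ell$ lie in $[T_\ell,4T_\ell]$ for $\ell\ge1$, and in $[0,4T_0]$ for $\ell=0$. Finally, let $\Theta(z)=\theta_J(z)$ for $|z|\le1$ and $\Theta(z)=\theta_J(1/z)$ for $|z|>1$.

*The approximant.* Define
$$
g_t=\sum_{\ell<J}\int_{|z|\le1}z^t\chi_\ell\,d\nu_\ell+\sum_{\ell<J}\int_{|z|\le1}z^{N-t}\chi_\ell\,d\tilde\nu_\ell+\int z^t\Theta\,d\nu_J. \tag{3.8}
$$
Every term is the moment sequence of a positive measure or the reversal of one, so $G$ is positive semidefinite. The construction is symmetric under $t\mapsto N-t$, with $\nu_J$ replaced by the image of $z^N\nu_J$ under $z\mapsto1/z$. It is therefore enough to prove (3.3) for $t\le N/2$.

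Fix such a $t$. Let $\ell_0$ be the least $\ell\le J$ with $t\le8T_\ell$, or $\ell_0=J$ if there is none. In either case $t\le20T_{\ell_0}$. We compare (3.8) with the identity
$$
h_t=L\bigl(z^t(1-\theta_{\ell_0})\bigr)+\sum_{\ell_0\le\ell<J}L(z^t\chi_\ell)+L(z^t\theta_J). \tag{3.9}
$$

(i) If $\ell<J$ and $\tau>8T_\ell$, then (3.5) and (3.6) give
$$
\int_{|z|\le1}|z|^\tau\chi_\ell\,d\nu_\ell\le\left(\frac{3T_\ell}{\tau-T_\ell}\right)^q\nu_\ell(z^{T_\ell})\le\frac C\tau\left(\frac{4T_\ell}{\tau}\right)^{q-1}.
$$
The sum over all such $\ell$ is at most $C2^{-q}/\tau$. With $\tau=t$, this bounds the terms $\ell<\ell_0$ of the first sum in (3.8). With $\tau=N-t$ and $\tilde\nu_\ell$, it bounds the entire second sum.

(ii) If $\ell_0\le\ell<J$, then $z^t\chi_\ell$ has its exponents in $I_\ell$. By (3.7), $|z^t\chi_\ell|\le2^{1-q}z^{18T_\ell}$ for $|z|>1$. Hence (3.5) gives
$$
\left|L(z^t\chi_\ell)-\int_{|z|\le1}z^t\chi_\ell\,d\nu_\ell\right|\le C2^{-q}/T_\ell .
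$$
These errors sum to at most $C2^{-q}/T_{\ell_0}$.

(iii) The polynomial $z^t\theta_J$ has its exponents in $I_J$. For $|z|>1$, (3.6) and (3.7) give
$$
|z^t(\Theta-\theta_J)|\le2^{1-q}|z|^{t+5T_J}\le2^{1-q}z^{T_J'}.
$$
So the last terms of (3.8) and (3.9) differ by at most $C2^{-q}/T_J$.

(iv) The first term of (3.9) vanishes if $\ell_0=0$. Otherwise $t>4T_{\ell_0}$, and $z^t(1-\theta_{\ell_0})$ has its exponents in $I_{\ell_0}$. By (3.6) with $\tau=3T_{\ell_0}$, and by (3.7), its modulus on $\mathbb R$ is at most $2^{-q}(z^{T_{\ell_0}}+z^{T'_{\ell_0}})$. By (3.5), the term is at most $C2^{-q}/T_{\ell_0}$ in modulus.

Each of the four contributions is at most $C2^{-q}/(1+t)$, which proves (3.3). ∎

### 3.3. A lower bound

The dependence on $k$ in Theorem 3.1 cannot be better than exponential, even if we only ask for a bound on the smallest eigenvalue.

**Proposition 3.3.** *For all $n>k\ge3$ there is a nonzero $k$-locally positive $n\times n$ Hankel matrix with $\lambda_{\min}(H)\le-c\,800^{-k}\|H\|_2$.*

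*Proof.* Let $\mathsf T_j$ denote the Chebyshev polynomials. Let $x_1,\dots,x_k\in(\frac12,1)$ be the zeros of $\mathsf T_k(4x-3)$, and let $G$ be the $n\times n$ Hankel matrix with entries $k^{-1}\sum_ix_i^t$. Then $\|G\|_2\le\max_i(1-x_i)^{-1}\le8k^2$.

The polynomials $1$ and $\sqrt2\,\mathsf T_j(4x-3)$, $1\le j<k$, are orthonormal for the uniform measure on the nodes. Also, $\|\mathsf T_j(4x-3)\|_1=\mathsf T_j(7)\le14^j$. It follows that
$$
k^{-1}\sum_ip(x_i)^2\ge196^{-k}\|p\|_2^2,\qquad\deg p<k.
$$
Thus the $k\times k$ diagonal blocks of $G$ with offset $a\le k$ have all eigenvalues at least $784^{-k}$.

Let $v$ be $\mathsf T_k(4x-3)$ scaled so that $\|v\|_2=1$. Its coefficient vector is a null vector of $G$. Since $\|v^2\|_2\ge1$, there is a $t\le2k$ for which the coefficient of $x^t$ in $v^2$ has modulus at least $(2k+1)^{-1/2}$. Let $E$ carry the sign of this coefficient on the $t$th antidiagonal and be zero elsewhere.

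Put $H=G-784^{-k}E$. Only blocks with $a\le k$ have changed, and $\|E\|_2=1$, so $H$ is $k$-locally positive. Finally, $v^THv\le-784^{-k}(2k+1)^{-1/2}$ and $\|H\|_2\le9k^2$. ∎

### 3.4. Consequences

Theorem 3.1 transfers (1.1) to locally positive matrices without changing its leading constant.

**Corollary 3.4.** *Let $0<\epsilon\le1/2$ and $C\log(1/\epsilon)\le k\le n$, where $C$ is a sufficiently large absolute constant. Then every $k$-locally positive $n\times n$ Hankel matrix satisfies*
$$
\operatorname{rank}_\epsilon(H)\le2\left\lceil\frac{2\log(8\lfloor n/2\rfloor/\pi)\log(32/\epsilon)}{\pi^2}\right\rceil+2 .
$$

*Proof.* Theorem 3.1 gives $\|H-G\|_2\le\epsilon\|H\|_2/3$. By Weyl's inequality, $\operatorname{rank}_\epsilon(H)\le\operatorname{rank}_{\epsilon/2}(G)$. Now use (1.1). ∎

The dual statement concerns sums of squares. For $F=\sum_{t=0}^NF_tz^t$, put $\|F\|_*=\sum_t|F_t|/(1+d(t))$.

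**Corollary 3.5.** *Let $3\le k\le n$, and let $F$ be a polynomial of degree at most $2n-2$ that is nonnegative on $\mathbb R$. Then there is a finite sum $S$ of terms $z^{2a}p(z)^2$, with $\deg p<k$ and $0\le a\le n-k$, such that $\|F-S\|_*\le C\rho^{-k}\|F\|_*$.*

*Proof.* By the Hahn–Banach theorem, the distance from $F$ to the cone of such sums is the supremum of $-L(F)$ over the $k$-locally positive $H$ with $|h_t|\le1/(1+d(t))$. These matrices have $\|H\|_2\le2\pi$. The matrix $G$ from Theorem 3.1 satisfies $\sum_tg_tF_t\ge0$, because $F$ is a sum of squares. Hence $-L(F)\le\sum_t(g_t-h_t)F_t\le C\rho^{-k}\|F\|_*$. ∎

In this norm, semidefinite blocks of order $\mathcal O(\log(1/\epsilon))$ therefore certify nonnegativity to relative accuracy $\epsilon$, whatever the degree.

The exponential rate does not survive diagonal scaling. Let $h_t=\tau^{-t^2/2}$ for even $t$ and $h_t=\alpha\tau^{-(t^2+1)/2}$ for odd $t$, where $2\alpha=\sec(\pi/(k+2))$. As $\tau\to0$, the matrix $H$ scaled to have unit diagonal tends to the tridiagonal Toeplitz matrix with entries $\alpha,1,\alpha$. The $k\times k$ diagonal blocks of this limit are positive definite and its norm is at most $1+2\alpha$. Its smallest eigenvalue, however, tends to $1-2\alpha\sim-\pi^2/(2k^2)$ as $n\to\infty$.

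## 4. The decay of the singular values

Corollary 3.4 describes the singular values down to an exponentially small level. We now treat all tolerances, with $\Phi_k$ as in (1.3).

**Theorem 4.1.** *Let $k\ge4$ be even and let $0<\epsilon\le1/2$. For $n\ge k$, every $k$-locally positive $n\times n$ Hankel matrix satisfies*
$$
\operatorname{rank}_\epsilon(H)\le C\,\Phi_k(\epsilon)\log n .
$$
*For every $n\ge n_0(k,\epsilon)$, there is such a matrix with $\operatorname{rank}_\epsilon(H)\ge c\,\Phi_k(\epsilon)\log n$. The constants $c$ and $C$ are absolute.*

We prove the two bounds separately and combine them at the end of the section.

### 4.1. The upper bound

We use the piecewise polynomial method of Birman and Solomyak [3], on a mesh that is graded towards both ends of the index range.

**Proposition 4.2.** *Let $b\ge1$ be an integer, let $n\ge2b+2$, and let $H$ be a $(2b+2)$-locally positive $n\times n$ Hankel matrix. Then*
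$$
\operatorname{rank}_\epsilon(H)\le Cb\,\epsilon^{-1/(2b)}\log n,\qquad0<\epsilon<1.
$$
*Consequently, $\sigma_{j+1}(H)\le(Cb\log n/j)^{2b}\|H\|_2$ for $1\le j<n$.*

*Proof.* Assume that $\|H\|_2=1$, and put $\gamma_t=L(z^ty^b)$ for $2b\le t\le N-2b$. We first show that
$$
\sum_{t:\,T\le d(t)<2T}|\gamma_t|\le(Cb/T)^{2b},\qquad T\ge40b. \tag{4.1}
$$
Let $R=\lfloor T/8\rfloor$, and let $a$ satisfy $d(2a)\ge T/2$. Apply (2.3) to $F\mapsto L(z^{2a}F)$, with $m=b$ and $M=48/T$. For $s\le R/2$ we have $\beta_b(R-s)\ge(R/4)^{2b-1}/(2b-1)!$. Therefore
$$
\sum_{1\le s\le R/2}\gamma_{2a+2s}\le(Cb/T)^{2b}.
$$
A bounded number of these sums cover all even $t$ within distance one of the range in (4.1). For odd $t$, (2.5) gives $|\gamma_t|\le(\gamma_{t-1}+\gamma_{t+1})/2$. This proves (4.1).

Now let $0<\delta\le1$ and $D(i)=\min(i,n-1-i)$. Partition the indices $i$ with $D(i)\ge100b/\delta$ into intervals $I$ such that $|I|\le\delta\min_ID$. Working from each end towards the middle, we need at most $C\delta^{-1}\log n$ intervals.

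Let $V$ be the space of polynomials $f=\sum_If_I$, where $f_I$ has its exponents in $I$ and is divisible by $(1-z^2)^b$. The codimension of $V$ in $\mathbb R^n$ is at most $Cb\delta^{-1}\log n$.

For $f\in V$, write $f_I=(z-1/z)^bu_I$, so that $u_I$ also has its exponents in $I$. Expanding $(1-z^2)^{-b}$ as a power series and using Young's inequality, we get
$$
\|u_I\|_2\le\binom{|I|+b}{b}\|f_I\|_2\le\left(\frac{2e\delta\min_ID}{b}\right)^b\|f_I\|_2 .
$$
Thus the coefficients $u_i$ of $u=\sum_Iu_I$ satisfy
$$
\sum_iD(i)^{-2b}u_i^2\le(2e\delta/b)^{2b}\|f\|_2^2. \tag{4.2}
$$

We have $L(f^2)=\sum_t\gamma_t\sum_{i+j=t}u_iu_j$, and $d(i+j)\ge D(i)+D(j)$. Group the indices $t$ according to the power of two $T$ with $T\le d(t)<2T$. Only values $T\ge40b$ occur. By the Cauchy–Schwarz inequality, (4.1), and (4.2),
$$
|L(f^2)|\le\sum_T\left(\frac{Cb}T\right)^{2b}\sum_{D(i)<2T}u_i^2\le(Cb)^{2b}\sum_iD(i)^{-2b}u_i^2\le(C_1\delta)^{2b}\|f\|_2^2,
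$$
with an absolute constant $C_1\ge1$.

Take $\delta=\epsilon^{1/(2b)}/C_1$. By the Courant–Fischer theorem, at most $\operatorname{codim}V$ eigenvalues of $H$ exceed $\epsilon$, and at most $\operatorname{codim}V$ are below $-\epsilon$. ∎

### 4.2. The lower bound

We perturb the Hilbert matrix by a discrete spline with one knot on each scale. Local positivity tolerates a knot of one sign, and each knot creates a slowly decaying sequence of eigenvalues.

**Proposition 4.3.** *Let $b\ge1$ and $\omega>b$ be integers, and let $\mathcal T$ be the set of powers of ten in $(10\omega,n/2]$. If $\mathcal T$ is nonempty, then there is a $(2b+2)$-locally positive $n\times n$ Hankel matrix $H$ with at least $(\omega-b)|\mathcal T|$ eigenvalues that exceed $(b/(C_2\omega))^{2b}\|H\|_2$. Here $C_2$ is an absolute constant.*

*Proof.* Write $[w^T]$ for the coefficient of $w^T$ in a power series. On polynomials in $w$, define
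$$
S(F)=\sum_{T\in\mathcal T}\frac{(2b-1)!}{(2T)^{2b}}\,[w^T]\frac{F(w)}{(1-w)^{2b}},\qquad\mathcal L(F)=\int_0^1F(w)\,dw+24^{-2b}S(F).
$$
Let $h_{2j}=\mathcal L(w^j)$ and $h_{2j+1}=0$. Every diagonal block of order $2b+2$ splits into its even and odd rows and columns. Local positivity therefore follows if $\mathcal L(w^ap^2)\ge0$ for all $a\ge0$ and $\deg p\le b$.

Fix $a$, and put $A=\max(a,2b)$ and $x=A(1-w)/b$. Only the terms with $T\ge A$ contribute to $S(w^ax^i)$. For $i<2b$,
$$
0\le[w^{T-a}](1-w)^{i-2b}\le\frac{(2T)^{2b-1-i}}{(2b-1-i)!}.
$$
Summing over $T$, we obtain
$$
0\le S(w^ax^i)\le1/A\quad(0\le i<2b),\qquad\qquad S(w^ax^{2b})\ge0. \tag{4.3}
$$
If we write $p(w)=P(x)$, it follows that $S(w^ap^2)\ge-\|P\|_1^2/A$.

On the other hand, $w^a\ge4^{-b}$ for $0\le x\le1$. The Legendre polynomial of degree $j$, shifted to $[0,1]$, has coefficient norm $\|\cdot\|_1$ at most $6^j$. Expanding $P$ in these polynomials gives $\|P\|_1^2\le144^b\int_0^1P^2$. Hence
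$$
\int_0^1w^ap^2\,dw\ge\frac{4^{-b}}A\int_0^1P^2\,dx\ge\frac{24^{-2b}}A\|P\|_1^2 .
$$
This proves local positivity. Taking $i=0$ in (4.3) also shows that $0\le h_t\le4/(t+1)$, so $\|H\|_2\le4\pi$.

We now construct a space on which $S$ is large. For $T\in\mathcal T$, let $K=T/5$, which is an even integer greater than $2\omega$. Consider the cosine polynomials
$$
\varphi(s)=\sum_{l=0}^\omega\alpha_l\cos(2\pi ls/K)
$$
that vanish at $s=K/2-i$ for $0\le i\le b$. They form a space of dimension at least $\omega-b$. For such a $\varphi$, put
$$
u_T=\sum_{|s|<K/2}\varphi(s)w^{T/2+s},\qquad f_T=(1-w)^bu_T.
$$
Both polynomials have their exponents in $[2T/5,3T/5]$. Because of the vanishing conditions, the coefficients of $f_T$ form one period of the $b$th difference of $\varphi$. Parseval's identity on $\mathbb Z/K\mathbb Z$ therefore gives
$$
\|f_T\|_2\le(10\pi\omega/T)^b\|u_T\|_2.
$$

For $T,T',T''\in\mathcal T$, the coefficient $[w^T]\,u_{T'}u_{T''}$ vanishes unless $T'=T''=T$. In that case it equals $\|u_T\|_2^2$, since $\varphi$ is even. The $f_T$ have disjoint supports, so $f=\sum_Tf_T$ satisfies
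$$
\mathcal L(f^2)\ge24^{-2b}\sum_T\frac{(2b-1)!}{(2T)^{2b}}\|u_T\|_2^2\ge\frac{(2b-1)!}{(480\pi\omega)^{2b}}\|f\|_2^2 .
$$
The left side is the quadratic form of $H$ at the polynomial $f(z^2)$, whose degree is less than $n$. These polynomials form a space of dimension at least $(\omega-b)|\mathcal T|$. The result follows from $(2b-1)!\ge(b/e)^{2b}$ and $\|H\|_2\le4\pi$. ∎

*Proof of Theorem 4.1.* For the upper bound, suppose first that $\log(1/\epsilon)\ge k-2$. We use Proposition 4.2 with $2b=k-2$, for which $b\,\epsilon^{-1/(2b)}\le\Phi_k(\epsilon)$. Otherwise we use it with $b=\lceil\frac12\log(1/\epsilon)\rceil\le(k-2)/2$, for which $b\,\epsilon^{-1/(2b)}\le C\log(1/\epsilon)\le C\Phi_k(\epsilon)$.

For the lower bound, let $2b=k-2$. If $\epsilon^{-1/(2b)}\ge3C_2$, apply Proposition 4.3 with $\omega=\lfloor b\,\epsilon^{-1/(2b)}/C_2\rfloor$. Then $\omega-b\ge c\,\Phi_k(\epsilon)$, and $|\mathcal T|\ge c\log n$ for large $n$.

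If $\epsilon^{-1/(2b)}<3C_2$, then $\Phi_k(\epsilon)\le C\log(1/\epsilon)$, and we take the Hilbert matrix. It is positive definite and has norm less than $\pi$. By a theorem of Widom [10], for fixed $\epsilon\in(0,1)$ the number of its eigenvalues above $\pi\epsilon$ is
$$
\left(\pi^{-2}\operatorname{arcosh}(1/\epsilon)+o(1)\right)\log n,\qquad n\to\infty.
$$
Since $\operatorname{arcosh}(1/\epsilon)\ge\log(1/\epsilon)$, this completes the proof. ∎

The ratio $\Phi_k(\epsilon)/\log(1/\epsilon)$ stays bounded exactly when $\log(1/\epsilon)/k$ does. Thus the $\epsilon$-rank is $\mathcal O(\log n\log(1/\epsilon))$ for all $k$-locally positive Hankel matrices if and only if $k$ is at least a constant multiple of $\log(1/\epsilon)$. For a fixed tolerance, positivity of the $4\times4$ diagonal blocks already forces an $\epsilon$-rank of $\mathcal O(\log n)$.
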